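# Rounding Workloads for Compression: Algorithms and Matching Hardness

Claude

*Autonomous unpublished manuscript*

**Abstract**

A workload-optimal histogram can be maintained on a data stream in small space, apart from the space for the workload itself. Muthukrishnan, Strauss and Zheng reduce the latter by rounding each weight to within a factor $1+\epsilon$ and compressing the result. Many roundings are legal, and their compressed sizes can differ exponentially. We study how close an efficient algorithm can come to the best one.

Suppose the algorithm may round to within $(1+\epsilon)^c$, for a constant $c\ge1$, and is compared with the best rounding to within $1+\epsilon$. Measure size by LZ77 phrases, grammar size or substring complexity. Unless P = NP, the best polynomial-time approximation ratio on workloads of length $N$ has exponent exactly $1/(\lfloor c/2\rfloor+1)$. Thus it is about $N$ for $c<2$, about $N^{1/2}$ for $2\le c<4$, about $N^{1/3}$ for $4\le c<6$, and so on. For a polylogarithmic ratio, $c=\Theta(\log N/\log\log N)$ suffices and, under the Exponential Time Hypothesis, is necessary. For LZ78 and $c<2$, it is NP-hard to improve the exponent of the trivial ratio $\sqrt N$.

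## 1 Introduction

A database summarizes a large array by a histogram so that queries can be answered from a few numbers. Some positions are queried more often than others, and a good histogram is most accurate there. To build one, the system has to remember the query frequencies, and this table is as long as the array.

Formally, a $B$-bucket histogram $\mathbf H$ on $[0,N)$ is constant on each of at most $B$ intervals that partition $[0,N)$. Its error for a signal $\mathbf A$ under a *workload* $w\in[1,M]^N$ is $\sum_i w_i(\mathbf A[i]-\mathbf H[i])^2$. Muthukrishnan, Strauss and Zheng [11] maintain a nearly optimal histogram under updates to $\mathbf A$, using $(B\log N\log M/\epsilon)^{O(1)}$ space in addition to the workload. They replace $w$ by a vector $w'$ with

$$w'_i\le w_i\le(1+\epsilon)w'_i, \tag{1}$$

and store $w'$ in run-length or Lempel-Ziv form. They also show that any usable summary of a workload must, in effect, contain such a rounding.

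This leaves the choice of $w'$. In [11], weights are rounded to powers of $1+\epsilon$, with the remark that any $w'$ satisfying (1) and taking few values would do. For run-length encoding, a greedy scan finds the fewest runs allowed by (1) [10]. For Lempel-Ziv the choice is global, since rounding one region decides whether a distant region can be copied from it.

Related questions have been studied in other settings. Yang and Kieffer [17] proposed encoding a sequence by the word with the shortest Lempel-Ziv code within a given average distortion, found by exhaustive search. Efficient lossy variants have been analyzed for random sources; see [15]. The effect of a bounded number of substitutions on LZ77 is studied in [1]. When no distortion is allowed, the smallest grammar can be approximated within $O(\log N)$ [3, 14]. Filling in unspecified values to get a small automaton or decision diagram is NP-hard [12, 16]. There has also been progress on the counting queries that [11] needs from a compressed string [2, 4], but that work takes the string as given. We know of no earlier trade-off between pointwise distortion and the approximation of compressed size.

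How much space can a better rounding save? How much of the saving can be found in polynomial time? Does it help to accept accuracy $1+O(\epsilon)$ in place of $1+\epsilon$?

Say that a rounding has *slack* $c$ if it satisfies (1) with $(1+\epsilon)^c$ in place of $1+\epsilon$. The benchmark is always the best rounding of slack 1. Unless we say otherwise, size means LZ77 size, grammar size or substring complexity. We prove the following.

- (Rounding by value.) For constant slack, every rule that rounds each weight by its value alone, such as the rule of [11], can lose a factor $\Omega(N/\log N)$ in LZ77 size.

- (Constant slack.) For each integer $k\ge1$, slack $2(k-1)$ gives ratio $N^{1/k}\log^{O(1)}N$ in polynomial time. With any slack below $2k$, ratio $N^{1/k-\eta}$ is NP-hard for every $\eta>0$, even when there are only $3k+1$ distinct weights. This lower bound is our main result.

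- (Growing slack.) A polylogarithmic ratio is achievable with slack $O(\log N/\log\log N)$. Under the Exponential Time Hypothesis (ETH), this order is optimal.

- (Streaming $\mathbf A$.) After polynomial-time preprocessing of $w$, our rounding can be used in the dynamic histogram algorithm of [11].

- (LZ78.) With slack below 2, ratio $N^{1/2-\eta}$ is NP-hard, while every rounding has ratio at most $\sqrt N$.

- (Substitute workloads.) For fixed $\epsilon$ and $c$, the main lower bound holds even if the algorithm may output any workload whose optimal 3-bucket histograms are $(1+\epsilon)^c$-optimal under $w$.

The lower bounds concern these dictionary measures of size. They make no claim about arbitrary encodings of the workload.

The algorithm adapts block trees [2] to approximate matches and spends two units of slack on each level of pointers. The loss on one level resembles the factor 2 in center-based clustering [7]. The main work is to show that these losses must add up. We use one graph coloring instance at $k$ scales, arranged so that compressing any scale enlarges the error inherited by the next.

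Section 2 gives definitions. Section 3 presents the algorithm and Section 4 applies it to streams. Section 5 contains the main lower bound, and Section 6 extends it. Section 7 lists open problems. Proofs are collected in the appendix.

## 2 Preliminaries

### 2.1 Definitions and Earlier Results

Fix a rational $\epsilon>0$. We represent a workload by the string $x$ with $x_i=\log_{1+\epsilon}w_i$. Adding a constant to all of $x$ changes neither its compressibility nor the optimal histograms, so we may center the rounding error. Logarithms are binary unless a base is shown.

**Definition 1** *A string $y\in\mathbb R^N$ is a $c$-rounding of $x$ if $\|x-y\|_\infty\le c/2$.*

Up to scaling, the 1-roundings are exactly the vectors that satisfy (1). Errors under $w$ and under the weights $(1+\epsilon)^{y_i}$ differ by a factor at most $(1+\epsilon)^{c/2}$ in each direction. This gives the following form of [11, Lemma 6].

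**Lemma 2** *A histogram that is within a factor $\rho$ of optimal under a $c$-rounding of $w$ is within $\rho(1+\epsilon)^c$ of optimal under $w$.*

**Definition 3** *Let $z(y)$ and $z_{78}(y)$ be the numbers of phrases in the LZ77 and LZ78 parses of $y$ [18, 19]. Let $g(y)$ be the least total length of the right-hand sides of a grammar that generates only $y$. Let $d_\ell(y)$ be the number of distinct substrings of length $\ell$. The substring complexity is $\delta(y)=\max_\ell d_\ell(y)/\ell$. For each measure $\mu$, let $\mu^*(x)$ be the minimum of $\mu(y)$ over all 1-roundings $y$ of $x$.*

An algorithm has *ratio* $\rho$ for $\mu$ if its output always satisfies $\mu(y)\le\rho\,\mu^*(x)$.

**Lemma 4** ([3, 9, 13, 14]) *For strings of length $N\ge2$, we have $\delta\le z\le g=O(\delta\log^2N)$ and $\delta\le z_{78}$.*

We recall the reason for the bounds on $\delta$, since we use it again. Suppose a string is cut into $S$ pieces, each of which, without its last symbol, also occurs further left. Then the leftmost occurrence of any substring contains the last position of a piece. Hence $d_\ell\le\ell S$. Note also that $\delta$ is computable in polynomial time and does not increase when we pass to a substring.

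**Lemma 5** ([20], building on [6]) *For every $\gamma>0$, it is NP-hard to distinguish $n$-vertex graphs with chromatic number $\chi\le n^\gamma$ from those with $\chi\ge n^{1-\gamma}$.*

**Lemma 6** ([11, Theorem 18 and Section 6]) *Let the weights $u_i\in[1,M]$ be powers of $1+\epsilon$. Suppose a structure returns $u_i$, and the number of occurrences of a given weight before position $i$, in polylogarithmic time. Then a randomized algorithm processes additive updates to an integer signal with $\|\mathbf A\|^2\le M$ and, on request, returns with high probability a $B$-bucket histogram that is $(1+\epsilon)$-optimal under $u$. Its additional space and its time per operation are $(B\log N\log M/\epsilon)^{O(1)}$.*

### 2.2 Rounding by Value

A fixed grid can turn a small fluctuation across a grid line into incompressible noise. Choosing the grid after seeing the workload does not repair this.

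**Lemma 7** *For every fixed integer $c\ge1$, there are arbitrarily long strings $x\in\{0,\dots,c+1\}^N$ with $z^*(x)=O(1)$ such that every $c$-rounding of the form $y_i=\phi(x_i)$ has $\delta(y)=\Omega(N/\log N)$.*

## 3 Algorithm

We cut $x$ into blocks at $k$ scales. At each scale we keep a few blocks, chosen so that every block approximately occurs in the kept text. Kept blocks are then described by pointers into the next finer scale. For exact matches this is essentially a block tree [2]. The use of set cover follows [8], and the count in Lemma 9 follows [9].

### 3.1 Blocks and Windows

Fix $1\le k\le\log N$ and put $b=\lceil N^{1/k}\rceil$.

**Definition 8** *The level-$j$ blocks are the nonempty intervals $[ab^j,(a+1)b^j)\cap[0,N)$. Window $a$ is the union of block $a$ and, if it exists, block $a+1$. A window serves a block $I$ of the same level if it contains an interval $J$ with $|J|=|I|$ and $\|x[I]-x[J]\|_\infty\le1$.*

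Testing this condition only requires comparing ratios of weights with $1+\epsilon$.

**Lemma 9** *At every level, some set of at most $3\delta^*(x)+4$ windows serves all blocks.*

### 3.2 The Rounding

For each level $j=1,\dots,k-1$, use greedy set cover to choose $O(\delta^*(x)\log N)$ windows that serve all blocks. *Mark* the blocks in these windows. For each block $I$, fix a matching interval $J(I)$ inside a chosen window. Also mark the single block of level $k$.

We define a string $y^{(j)}$ on the marked blocks of level $j$. On level 1, put $y^{(1)}=x$. A marked block of level $j+1$ is a union of at most $b$ blocks $I$ of level $j$. For each of them, put

$$y^{(j+1)}[I]=y^{(j)}[J(I)].$$

The output is $y=y^{(k)}$.

**Theorem 10** *The algorithm runs in polynomial time and returns a $2(k-1)$-rounding $y$ of $x$. It represents $y$ by $S=O(kN^{1/k}\delta^*(x)\log N)$ symbols and pointers, and $\delta(y)\le S$.*

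## 4 Streaming Data

The pointers can carry the counters that Lemma 6 requires.

**Theorem 11** *For $1\le k\le\log N$, a workload $w\in[1,M]^N$ can be preprocessed in polynomial time into a structure of*
$$O\big(kN^{1/k}\,\delta^*(x)\log N\cdot(1+\log_{1+\epsilon}M)\big)$$
*words and then discarded. With this structure, the algorithm of Lemma 6 returns histograms that are $(1+\epsilon)^{2k}$-optimal under $w$, with the same success probability, additional space and time per operation.*

## 5 Lower Bounds

### 5.1 The Construction

Fix an even constant $q\ge4$ and put $m=q^2$. Let $k\ge1$, and let $G$ be a graph on a set $V$ of $n$ vertices.

The *spider* has a center $o$ and $q$ legs. Leg $j$ consists of the points $(j,t)$ for $t\ge1$, and we also write $(j,0)=o$. A *link* of depth $t$ on leg $j$ is the pair $\{(j,t-1),(j,t)\}$. Put $\mathrm{val}(1,t)=t$ and $\mathrm{val}(2,t)=-t$, and give all other points the value 0. The two values on a link differ by at most 1.

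An *address* is a tuple $v\in V^m$. Assign $q$ of the $m$ coordinates to each leg, and let $\mathrm{own}(r)$ be the leg that owns coordinate $r$. A *test* is a pair $\tau=(r,a)$ with $r\in[m]$ and $a\in V^q$. There are $T=mn^q$ tests. We call $a$ a clique if its entries are distinct and pairwise adjacent.

**Definition 12** *For a point $p$, an address $v$ and a test $\tau=(r,a)$, let*
$$f(p,v,\tau)=\begin{cases}(j,t+1)&\text{if $a$ is a clique, $v_r=a_j$, and $p=(\mathrm{own}(r),t)$ with $t\ge0$,}\\ o&\text{otherwise.}\end{cases}$$

**Definition 13** *Let $\#_s$ denote the number $(2s+1)k$, used as a separator. Put $X_0(p)=\mathrm{val}(p)$. For $s=1,\dots,k$, put*
$$Z_s(p,v)=\#_s\prod_\tau X_{s-1}\big(f(p,v,\tau)\big),\qquad X_s(p)=\prod_{v\in V^m}Z_s(p,v),$$
*where products are concatenations in lexicographic order. The workload is $x=X_k(o)$.*

In the expansion of $x$, an interval occupied by some $X_s(\cdot)$ is a level-$s$ *slot*. An interval occupied by some $Z_s(\cdot,\cdot)$ is a level-$s$ *record*. The length and layout of $X_s(p)$ do not depend on $p$.

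Each application of $f$ increases depth by at most one. So the symbols of $x$ are the $k$ separators and integers in $[-k,k]$. Since $|X_s|=n^m(1+T|X_{s-1}|)$, the length of $x$ satisfies

$$n^{mk}\le N\le(2mn^{m+q})^k. \tag{2}$$

### 5.2 Few Colors and Many Colors

If $G$ has a coloring with few colors, a rounding need only keep track of a link that contains the current point. To update a link on leg $i$, it needs the $q$ coordinates owned by $i$ and only the colors of the others. Most of the address can therefore be forgotten.

**Lemma 14** *If $\chi(G)\le n^{1/m}$, then $g^*(x)\le3q^3k^2n^{2q+1}$.*

If $G$ needs many colors, a compressible string must treat alike $q$ addresses that form a clique in some coordinate. Suppose one piece of that string already has to approximate all $q$ points at depth $t$. The test for this clique then yields a smaller piece that has to approximate all $q$ points at depth $t+1$. After $k$ steps, one number has to approximate both $k$ and $-k$.

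**Lemma 15** *Suppose $\chi(G)\ge n^{1-1/m}$ and $\|x-y\|_\infty<k$. Put $D=3^{-qm}n^{m-q}$. Then, for some $s$, the string $y$ shows more than $D$ distinct strings on the level-$s$ records. Moreover, $\delta(y)\ge D/2-1$.*

### 5.3 Main Results

**Theorem 16** *Fix an integer $k\ge1$ and $0<\eta<1/(2k)$. For integer strings $x$ of length $N$ over a fixed alphabet of size $3k+1$, it is NP-hard to distinguish the following cases.*

- *Some $y$ with $\|x-y\|_\infty\le1/2$ has $g(y)\le N^\eta$.*
- *Every $y$ with $\|x-y\|_\infty<k$ has $\delta(y)\ge N^{1/k-\eta}$.*

The strict inequality matters. At distance exactly $k$, Theorem 10 already gives the exponent $1/(k+1)$.

**Corollary 17** *Fix $c\ge1$ and $\mu\in\{\delta,z,g\}$, and put $k=\lfloor c/2\rfloor+1$. A $c$-rounding with ratio $N^{1/k}\log^{O(1)}N$ for $\mu$ can be found in polynomial time. Unless P = NP, ratio $N^{1/k-\eta}$ cannot be achieved in polynomial time for any $\eta>0$.*

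The construction also works when $k$ grows with $n$. Recall that ETH asserts that 3SAT on $\nu$ variables has no $2^{o(\nu)}$-time algorithm.

**Theorem 18** *Let $\mu\in\{\delta,z,g\}$. For every $\beta>0$, a $(\beta\log N/\log\log N)$-rounding with ratio $(\log N)^{2/\beta+O(1)}$ for $\mu$ can be found in polynomial time. Under ETH, for every $a\ge1$ there is a $\beta>0$ such that no polynomial-time algorithm finds such a rounding with ratio $(\log N)^a$ for all large $N$.*

## 6 Extensions

### 6.1 LZ78

The Lempel-Ziv variant treated in detail in [11] is LZ78. Its $i$-th phrase has length at most $i$, so $\sqrt N\le z_{78}\le N$ for every string. Thus any rounding has ratio at most $\sqrt N$. At the accuracy prescribed by (1), this exponent is optimal unless P = NP.

**Theorem 19** *Fix $0<\eta<1/4$. For $x\in\{-1,0,1\}^N$, it is NP-hard to distinguish the case $z_{78}^*(x)\le N^{1/2+\eta}$ from the case that every $y$ with $\|x-y\|_\infty<1$ has $z_{78}(y)\ge N^{1-\eta}$.*

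### 6.2 Substitute Workloads

One might hope to avoid the lower bound by asking only for good histograms, with no explicit condition on individual weights.

**Definition 20** *A positive vector $u$ is a $\rho$-substitute for $w$ if, for every integer signal, every 3-bucket histogram that is optimal under $u$ is within a factor $\rho$ of optimal under $w$.*

By Lemma 2, a $c$-rounding gives a $(1+\epsilon)^c$-substitute. The converse nearly holds once each weight is repeated. The proof uses the two-spike signals of [11, Theorem 19], with padding to make the loss arbitrarily small.

**Lemma 21** *For all $M\ge1$ and $1\le\rho<\rho'$, there is an integer $h$ with the following property. Let $w\in[1,M]^N$, and form $\hat w$ by replacing each weight with a run of $2h+1$ copies. Let $u$ be a $\rho$-substitute for $\hat w$, and let $\bar u_i$ be its entry at the middle of run $i$. Then $\bar u_i/w_i\le\rho'\,\bar u_j/w_j$ for all $i,j$.*

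**Theorem 22** *Fix $\epsilon>0$, an integer $k\ge1$, $1\le c<2k$ and $0<\eta<1/(2k)$. It is NP-hard to distinguish workloads with $g^*\le N^\eta$ from workloads all of whose $(1+\epsilon)^c$-substitutes $u$ have $\delta(u)\ge N^{1/k-\eta}$.*

## 7 Concluding Remarks

The compressed size of a rounded workload can depend heavily on the rounding. Unless P = NP, accuracy $1+O(\epsilon)$ does not let an efficient algorithm come within a subpolynomial factor of the best LZ77 size available at accuracy $1+\epsilon$. For each constant slack, we have found the exact exponent of the loss.

Three questions remain. First, we do not know the best ratio for LZ78 with slack 2 or more. Second, our algorithm reads the whole workload and takes polynomial time, and a near-linear or one-pass version would be useful. Third, our hard workloads have short descriptions outside the dictionary model, since $G$ and $k$ determine them. We do not know whether some efficient encoder of another kind achieves constant slack with $z^*(x)\log^{O(1)}N$ words on every workload.

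## A Appendix—Proofs

**Lemma 7** *(Rounding by value.)*

**Proof.** For $t=0,\dots,c$, take a de Bruijn string of order $h$ over $\{t,t+1\}$. It has length $2^h+h-1$ and contains every word of length $h$ over these two symbols. Let $x$ be the concatenation of these $c+1$ strings. Replacing the $t$-th by a run of $t+1/2$ gives a 1-rounding with $O(c)$ phrases.

If $y_i=\phi(x_i)$ is a $c$-rounding, then $\phi(0)\le c/2<c/2+1\le\phi(c+1)$. So $\phi(t)\ne\phi(t+1)$ for some $t$. Then $d_h(y)\ge2^h$, and $\delta(y)\ge2^h/h=\Omega(N/\log N)$. ∎

**Lemma 9** *(Few windows serve all blocks.)*

**Proof.** Let $\ell$ be the block length, and let $y^*$ be a 1-rounding with $\delta(y^*)=\delta^*(x)$. If $y^*[I]=y^*[J]$, then $\|x[I]-x[J]\|_\infty\le1$.

Select the first window and the last three. The last window serves the last block, which may be short. For each other block $I$, let $J$ be the leftmost occurrence of $y^*[I]$ in $y^*$. If $J$ begins in block $a$, select window $a$. It contains $J$ and so serves $I$.

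Consider a selected window $a$ other than the first and the last three. Then $a\ge1$ and $(a+3)\ell\le N$. Each of the $\ell$ intervals $[i,i+3\ell)$ with $(a-1)\ell<i\le a\ell$ lies in $[0,N)$ and contains the window. It therefore contains a leftmost occurrence, so it is itself the leftmost occurrence of its content. Over all such $a$, these intervals have distinct starting points and hence distinct contents. There are thus at most $d_{3\ell}(y^*)/\ell\le3\delta^*(x)$ such windows. ∎

**Theorem 10** *(Guarantee of the algorithm.)*

**Proof.** Each set cover instance has at most $N$ elements and $N$ sets, and can be built in polynomial time. The greedy algorithm loses a factor at most $1+\ln N$. By Lemma 9, each level has $O(\delta^*(x)\log N)$ marked blocks. Each marked block stores at most $b\le2N^{1/k}$ symbols or pointers. This gives the bound on $S$.

We claim that $y^{(j)}$ is within $j-1$ of $x$ wherever it is defined. This holds for $j=1$, and
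$$\|y^{(j+1)}[I]-x[I]\|_\infty\le\|y^{(j)}[J(I)]-x[J(I)]\|_\infty+\|x[J(I)]-x[I]\|_\infty\le j.$$
So $y$ is a $2(k-1)$-rounding.

Let $C_j$ be the concatenation of the marked blocks of $y^{(j)}$, from left to right. Adjacent marked blocks stay adjacent, so each $y^{(j)}[J(I)]$ is a substring of $C_j$. Thus $C_1C_2\cdots C_k$ consists of $S$ pieces, each a single symbol or a copy of earlier text. By the remarks after Lemma 4, its suffix $C_k=y$ has $\delta(y)\le S$. ∎

**Theorem 11** *(Use on streams.)*

**Proof.** Run the algorithm and round each symbol of $C_1$ down to an integer. The pointers now describe $y'=\lfloor y\rfloor$, which takes at most $\sigma=1+\log_{1+\epsilon}M$ values. The string $y'+1/2$ is a $(2k-1)$-rounding of $x$.

For each position of $C_1$, store the number of earlier occurrences of each value. For each pointer from a piece of $C_{j+1}$ to its source in $C_j$, store two counts per value: the occurrences before the piece in $C_{j+1}$, and the occurrences before the source in $C_j$. This takes $O(\sigma S)$ words.

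All pieces of $C_{j+1}$ but the last have length $b^j$, so one division locates the piece containing a given position. The count before that position is the first stored count, minus the second, plus the count before the corresponding position of $C_j$. Access and counting therefore take $O(k)$ time. Apply Lemma 6 to $u_i=(1+\epsilon)^{y'_i}$, and then Lemma 2. ∎

**Lemma 14** *(Few colors give a small grammar.)*

**Proof.** Fix a proper coloring with $\chi\le n^{1/m}$ colors. For a link $e$ on leg $i$, form $\mathrm{view}_e(v)$ from $v$ by replacing each coordinate not owned by $i$ with its color. There are at most $n^q\chi^m\le n^{q+1}$ views for each $e$.

We claim that, for each link $e$, view $\omega$ and test $\tau=(r,a)$, the set
$$E=\{f(p,v,\tau):p\in e,\ \mathrm{view}_e(v)=\omega\}$$
lies in a link whose depth exceeds that of $e$ by at most one. Write $e=\{(i,t-1),(i,t)\}$. If $a$ is not a clique, then $E=\{o\}$. Otherwise there are two cases.

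- Suppose $\mathrm{own}(r)=i$. Then $\omega$ determines $v_r$. If $v_r=a_j$, then $E=\{(j,t),(j,t+1)\}$. If $v_r$ is not in $a$, then $E=\{o\}$.
- Suppose $\mathrm{own}(r)\ne i$. Only $p=o$ can have an image other than $o$, and that image is $(j,1)$ with $v_r=a_j$. The view determines the color of $v_r$, and the vertices of a clique have distinct colors. So at most one $j$ occurs, and $E\subseteq\{o,(j,1)\}$ for some $j$.

This proves the claim. Call the resulting link $F(e,\omega,\tau)$.

Let $Y_0(e)$ be the average of the two values on $e$. For $s\ge1$, put
$$W_s(e,\omega)=\#_s\prod_\tau Y_{s-1}\big(F(e,\omega,\tau)\big),\qquad Y_s(e)=\prod_{v\in V^m}W_s\big(e,\mathrm{view}_e(v)\big).$$
For $p\in e$ we have $f(p,v,\tau)\in F(e,\mathrm{view}_e(v),\tau)$. Induction on $s$ therefore gives $\|Y_s(e)-X_s(p)\|_\infty\le1/2$ for both $p\in e$. Hence $y=Y_k(\{o,(1,1)\})$ is a 1-rounding of $x$.

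In the expansion of $y$, the strings $Y_s(e)$ with $s\ge1$ involve only links of depth at most $k$. So at most $qk^2$ pairs $(s,e)$ occur. For each pair, create a nonterminal for every prefix of a view, of length $0,\dots,m$. A proper prefix expands to $n$ nonterminals, one for each choice of the next vertex of the address. A full view $\omega$ expands to the $T+1$ symbols in the definition of $W_s(e,\omega)$. The empty prefix then generates $Y_s(e)$. The total size is at most
$$qk^2\cdot n^{q+1}(mn+T+1)\le3q^3k^2n^{2q+1}.$$
∎

**Lemma 15** *(Many colors force many substrings.)*

**Proof.** Write $\chi=\chi(G)$. Repeatedly delete from $G$ an independent set of size greater than $2n/\chi$, as long as one exists. Fewer than $\chi/2$ sets are deleted. The remaining vertex set $V'$ therefore needs more than $\chi/2$ colors, so $|V'|>\chi/2$. It has no independent set larger than $\alpha=\lfloor2n/\chi\rfloor$.

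By the Erdős–Szekeres bound [5], any $\binom{\alpha+q-1}{q-1}$ vertices of $V'$ contain a $q$-clique. This number is at most
$$(\alpha+1)^{q-1}\le R:=(3n/\chi)^{q-1}.$$
The assumption on $\chi$ gives
$$\left(\frac{|V'|}{R}\right)^m>\left(\frac{\chi^q}{3^qn^{q-1}}\right)^m\ge D. \tag{3}$$

Suppose that, at every level, $y$ shows at most $D$ distinct strings on the records. We prove the following for $t=0,\dots,k$.

> $(*)$ On some level-$(k-t)$ slot, $y$ reads a string $Y$ with $\|Y-X_{k-t}((j,t))\|_\infty<k$ for every $j\in[q]$.

For $t=0$, take $Y=y$. Assume $(*)$ for some $t<k$, and put $s=k-t$. Cut $Y$ into its records $Y[v]$, for $v\in V^m$. By (3), there is a set $U\subseteq(V')^m$ of more than $R^m$ addresses on which $Y[v]$ is one fixed string $Z$. Some coordinate $r$ takes more than $R$ values on $U$. These values contain a clique $a=(a_1,\dots,a_q)$. For each $j$, choose $v^j\in U$ with $v^j_r=a_j$.

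Put $\tau=(r,a)$ and $p=(\mathrm{own}(r),t)$. By $(*)$, the string $Y$ is at distance less than $k$ from $X_s(p)$. Hence, for every $j$, the string $Z=Y[v^j]$ is at distance less than $k$ from $Z_s(p,v^j)$. The part of $Z_s(p,v^j)$ that belongs to $\tau$ is
$$X_{s-1}\big(f(p,v^j,\tau)\big)=X_{s-1}((j,t+1)).$$
So the part of $Z$ that belongs to $\tau$ satisfies $(*)$ for $t+1$.

At $t=k$, the cases $j=1$ and $j=2$ give a single number at distance less than $k$ from both $k$ and $-k$. This is impossible. Hence $y$ shows more than $D$ distinct strings on the records of some level $s$.

Let $\lambda$ be the length of these records. Since $\|x-y\|_\infty<k$, we have $x_i=\#_s$ exactly when $2sk<y_i<(2s+2)k$. So the starts of level-$s$ records can be recognized from the symbols of $y$. They are at least $\lambda$ apart.

Take a level-$s$ record other than the first and last, starting at position $i$. For $0\le h<\lambda$, the interval $[i-h,i-h+2\lambda)$ lies in $[0,N)$ and contains the record. Its first $\lambda$ positions include exactly one start of a level-$s$ record. Its content in $y$ therefore determines both $h$ and the content of the record. Thus $d_{2\lambda}(y)\ge(D-2)\lambda$, and $\delta(y)\ge D/2-1$. ∎

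**Theorem 16** *(The gap theorem.)*

**Proof.** Choose $q$ so large that
$$\frac{2q+1}{kq^2}<\eta\qquad\text{and}\qquad\frac{q^2-q}{k(q^2+q)}>\frac1k-\eta.$$
Apply Lemma 5 with $\gamma=1/m$. Graphs of bounded size can be handled directly, so assume $n$ is large. The string $x$ is built in polynomial time. By (2), the bound of Lemma 14 is at most $N^\eta$, and the bound of Lemma 15 is at least $N^{1/k-\eta}$. ∎

**Corollary 17** *(The exact exponent.)*

**Proof.** We have $2(k-1)\le c<2k$. Theorem 10 and Lemma 4 give the upper bound.

For the lower bound, we may assume $\eta<1/k$. Run an algorithm with ratio $N^{1/k-\eta}$ on an instance of Theorem 16 with parameter $\eta/3$. In the first case, its output has $\delta(y)\le\mu(y)\le N^{1/k-2\eta/3}$. In the second, $\delta(y)\ge N^{1/k-\eta/3}$. Computing $\delta(y)$ distinguishes them. ∎

**Theorem 18** *(Growing slack.)*

**Proof.** For the upper bound, use Theorem 10 with $k=\lfloor\beta\log N/(2\log\log N)\rfloor+1$, which is at most $\log N$ for large $N$. Then $N^{1/k}\le(\log N)^{2/\beta}$.

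For the lower bound, take $q=4$. Lemma 5 with exponent $1/16$ maps a 3SAT formula on $\nu$ variables to a graph with $n\le\nu^C$ vertices, for a constant $C$. Choose $0<\gamma<\min\{1/C,1/(a+2)\}$, and put $k=\lceil n^\gamma\rceil$ and $\beta=\gamma/11$.

For large $n$, (2) gives $k\le\log N\le21k\log n$. Hence $\log\log N\ge\gamma\log n$, and the slack is at most $21\beta k/\gamma<2k$.

Suppose an algorithm achieves ratio $(\log N)^a$. If $\chi\le n^{1/16}$, then by Lemma 14 its output has
$$\delta(y)=O\big((k\log n)^ak^2n^9\big)=O(n^{10}\log^an).$$
If $\chi\ge n^{15/16}$, Lemma 15 gives $\delta(y)=\Omega(n^{12})$. So the formula can be decided in time $\nu^{O(1)}+N^{O(1)}=2^{O(\nu^{C\gamma}\log\nu)}=2^{o(\nu)}$. ∎

**Theorem 19** *(LZ78.)*

**Proof.** We preload the LZ78 dictionary by listing prefixes, as in [4]. Here the reduction does not know which prefixes to list. It leaves a run of zeros, in which a 1-rounding can write any word over $\{\pm1/2\}$.

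Take $x$ from Definition 13 with $k=1$. Encode each symbol $\sigma\in\{-1,0,1\}$ by the pair $(\sigma,-1)$, and the separator 3 by $(1,1)$. Cut the result, according to the first $m/2$ coordinates of the address, into $K=n^{m/2}$ segments $\tilde x_1,\dots,\tilde x_K$. Each has length $\ell=2n^{m/2}(T+1)$. Put
$$h=\lceil\log K\rceil,\qquad Q=n^{q+1}\ell+Kh,\qquad P=Q(\ell+h)+1.$$
The new instance is $x'=0^P\prod_{i=1}^K(\tilde x_i0^h)$. Its length is $N'=\Theta(n^{m+3q+1})$.

Suppose $\chi\le n^{1/m}$, and let $y$ be the rounding from the proof of Lemma 14. Encode its separators by $(1/2,1/2)$. Encode each other symbol $\sigma$ by $(1/2,-1/2)$ if $\sigma\ge0$, and by $(-1/2,-1/2)$ otherwise. The resulting segments $\tilde y_i$ are 1-roundings of the $\tilde x_i$. Each depends only on a prefix of a view, so at most $n^{q+1}$ of them are distinct.

Append to each $\tilde y_i$ a different word in $\{\pm1/2\}^h$, and call the result $U_i$. The $U_i$ have at most $Q$ distinct nonempty proper prefixes, of total length less than $P$. Let $\Pi$ be the concatenation of these prefixes in order of length. Put
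$$y'=0^{P-1-|\Pi|}\cdot\tfrac14\cdot\Pi\cdot U_1\cdots U_K,$$
where the dots denote concatenation. This is a 1-rounding of $x'$.

LZ78 uses $O(\sqrt P)$ phrases up to the new symbol $1/4$, and ends a phrase there. Each listed prefix, and then each $U_i$, is a new word that extends an earlier phrase or the empty word by one symbol. So each is exactly one phrase. Hence $z_{78}(y')=O(n^{m/2+2q+1})$.

Now suppose $\chi\ge n^{1-1/m}$ and $\|x'-y'\|_\infty<1$. Delete the padding from $y'$. Decode each pair $(\sigma,\sigma')$ as 3 if $\sigma'>0$, and as $\sigma$ otherwise. This gives a string at distance less than 1 from $x$. By Lemma 15, it has more than $D$ distinct records. They come from distinct substrings of $y'$ of length $2(T+1)$, so
$$z_{78}(y')\ge\delta(y')\ge\frac{D}{2(T+1)}=\Omega(n^{m-2q}).$$
As $q$ grows, the exponents of these two bounds with respect to $N'$ tend to $1/2$ and 1. Lemma 5 completes the proof. ∎

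**Lemma 21** *(Substitutes contain roundings.)*

**Proof.** Fix $\rho<\rho_1<\rho_2<\rho'$. Choose $h$ so large that $\theta=\sqrt{\rho M/h}$ satisfies
$$\theta\sqrt M<1,\qquad\rho_1(1-\theta\sqrt M)^2>\rho,\qquad(1-\theta)^2>\rho_2/\rho'.$$

Suppose $\bar u_i/w_i>\rho'\bar u_j/w_j$. Choose a rational $\beta>0$ with $\rho_1w_i\le\beta^2w_j\le\rho_2w_i$. Then $\beta\ge1/\sqrt M$. Let the signal be 1 at the middle of run $i$, $\beta$ at the middle of run $j$, and zero elsewhere. Scaling it to integers does not affect ratios of errors.

The histogram that reproduces spike $i$ and is zero elsewhere has $u$-error $\beta^2\bar u_j<(\rho_2/\rho')\bar u_i$. The one that reproduces spike $j$ has $\hat w$-error $w_i$. Let $\mathbf H$ be an optimal 3-bucket histogram under $u$. Its $u$-error is less than $(\rho_2/\rho')\bar u_i$. Since $u$ is a substitute, its $\hat w$-error is at most $\rho w_i\le\rho M$. So any bucket of $\mathbf H$ that contains at least $h$ zeros of the signal has height at most $\theta$ in absolute value.

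A bucket that contains a spike and fewer than $h$ zeros has both its boundaries strictly inside that spike's run. There are at most two interior boundaries in all. Hence at least one spike lies in a bucket whose height is at most $\theta$ in absolute value.

If this is spike $j$, the $\hat w$-error is at least
$$w_j(\beta-\theta)^2\ge\rho_1w_i(1-\theta\sqrt M)^2>\rho w_i.$$
If it is spike $i$, the $u$-error is at least $\bar u_i(1-\theta)^2>(\rho_2/\rho')\bar u_i$. Both are contradictions. ∎

**Theorem 22** *(Hardness for substitutes.)*

**Proof.** Take $x$ from Theorem 16 with parameter $\eta/2$, and put $w_i=(1+\epsilon)^{x_i+k}$. These weights lie in $[1,M]$ for the constant $M=(1+\epsilon)^{2k^2+2k}$. Choose $c<c'<2k$, and take $h$ from Lemma 21 with $\rho=(1+\epsilon)^c$ and $\rho'=(1+\epsilon)^{c'}$. Output $\hat w$.

In the first case of Theorem 16, repeat each symbol of the small rounding $2h+1$ times. This multiplies its grammar size by at most $2h+1$.

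In the second case, let $u$ be a $\rho$-substitute for $\hat w$. By Lemma 21, the numbers $\log_{1+\epsilon}\bar u_i-x_i$ lie in an interval of length $c'$. After a constant shift, $\log_{1+\epsilon}\bar u$ is therefore at distance less than $k$ from $x$. So $\delta(\bar u)\ge|x|^{1/k-\eta/2}$. Also $d_\ell(\bar u)\le d_{(2h+1)\ell}(u)$ for every $\ell$, which gives $\delta(u)\ge\delta(\bar u)/(2h+1)$.

Since $h$ is constant, both stated bounds hold for large $N=(2h+1)|x|$. ∎
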